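# A Superpolynomial Lower Bound for Branch-and-Cut on a Single Constrained 0-1 MIP Set with a Conflict Graph of Bounded Component Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The intersection of a single constrained mixed 0-1 set with a vertex packing set is studied as a target for branch-and-cut. The convex hulls of both sets are given for free, and branching and cutting on arbitrary split disjunctions are allowed. It is shown that polynomially many operations do not suffice, even for claw-free conflict graphs whose components have 15 nodes. For explicit instances with $n$ components, any improvement of the linear programming bound requires $\exp(\Omega((\log n)^{4/3}))$ operations, and the split rank is $\Omega(n)$. No restriction is placed on the coefficients or on the depth of the tree. For conflict graphs of bounded treewidth, a quasi-polynomial number of operations always suffices. The lower bound does not use interpolation. It rests on a new restriction lemma for intersections of many halfspaces.

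*Keywords:* mixed integer programming; conflict graph; vertex packing set; split cut; branch-and-cut; lower bound

## 1. Introduction

Mixed integer programming solvers identify simple relaxations of a problem and add strong inequalities for each of them. The interaction between the relaxations is left to branching and to general purpose cuts, such as Mixed Integer Rounding (MIR) inequalities. This paper asks whether that last step can be done efficiently when the relaxations and their intersection are all easy.

Let $G=(N,E)$ be a conflict graph, $N_1\subseteq N$, $N_0=N\setminus N_1$ and $c,d>0$. Write $x(A)=\sum_{i\in A}x_i$. Agra, Doostmohammadi and de Souza [1] studied the set $X$ of points $(s,x)$ such that

$$s+c\,x(N_1)\ge d,\qquad s\ge 0, \tag{1}$$

$$x_i+x_j\le 1,\ \{i,j\}\in E,\qquad x\in\{0,1\}^N. \tag{2}$$

Let $P_{SMI}$ be the convex hull of the solutions of (1) with binary $x$, and let $P_{VP}$ be the convex hull of the solutions of (2). Let $R$ be the polyhedron defined by the inequalities of both hulls. In general $R$ is larger than $P=\operatorname{conv}(X)$, and several families of additional facets are derived in [1].

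A *branch-and-cut tree* is a rooted tree with a polyhedron $R_v$ at each node $v$, and with $R$ at the root. Every non-leaf node has a *split* $(\pi,\pi_0)\in\mathbb Z^N\times\mathbb Z$, which defines the two sets

$$R_v\cap\{\pi x\le\pi_0\},\qquad R_v\cap\{\pi x\ge\pi_0+1\}.$$

Either these sets are the two children of $v$, or $v$ has one child, obtained by adding one linear inequality valid for both sets. The tree *proves* an inequality if that inequality holds on every leaf polyhedron. Its *size* is its number of nodes. This model includes branching on general disjunctions and arbitrary sequences of Gomory, MIR and lift-and-project cuts [5]. It does not include symmetry handling or the introduction of new variables.

For $n\equiv3\pmod 6$, let $G_n$ consist of $n$ disjoint copies of the line graph of the Petersen graph. Let $N_1$ contain the five edges of the outer cycle in each copy. Set $c=1$, $d=5n/3$ and

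$$F(s,x)=2s-x(N_0).$$

The minimum of $F$ is $d-5n$ over $R$ and $d-5n+1$ over $X$ (Proposition 2.1). The main result is the following.

**Theorem 1.1.** *There is a constant $\gamma>0$ such that, for all sufficiently large $n\equiv 3\pmod 6$, every branch-and-cut tree that proves $F>d-5n$ for this instance has size at least $\exp(\gamma(\log n)^{4/3})$.*

These instances are easy by other standards. The polyhedron $R$ has $O(n)$ facets, and any linear function can be optimized over $X$ in polynomial time by dynamic programming. Trees of size $\exp(O((\log n)^2))$ exist (Proposition 2.3), so the minimum size is quasi-polynomial but not polynomial.

Jeroslow [13] gave trivial programs that are hard for branching on variables, but one general split solves them. For general splits, superpolynomial bounds have been obtained in three settings.

- Pudlák [18] and Dash [8], for cuts, and Gläser and Pfetsch [11], for branching, use interpolation. Their instances encode problems that are hard for monotone circuits.
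- Dadush and Tiwari [6] and Dey, Dubey and Molinaro [9] use relaxations with exponentially many constraints.
- Dey and Shah [10] treat lot-sizing with continuous variables, for branching without cuts.

The geometric methods of Dantchev et al. [7] give polynomial lower bounds on size. To the best of my knowledge, no superpolynomial bound was known for branch-and-cut with general splits on a 0-1 program made of blocks of bounded size and one linking row. Adding a counting constraint is also known to make the bipartite perfect matching polytope hard to describe [14]. That is a different obstacle, since dynamic programming gives compact extended formulations for the present instances.

The proof of Theorem 1.1 repeatedly embeds a smaller instance into the current one, as Håstad [12] does for Tseitin formulas in another proof system. Each step divides the number of relevant tree nodes by $n^{\Omega(1)}$, while the instance shrinks only by a factor $n^{o(1)}$. The main new tool is Proposition 4.1. It replaces a superpolynomial number of inequalities by $n^{o(1)}$ of them, which the embedding then keeps constant.

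Section 2 describes the instances. Section 3 studies inequalities at random integer points, Section 4 constructs the embedding, and Section 5 proves Theorem 1.1. Section 6 lists open questions. Logarithms are natural unless a base is shown, and $C$ denotes absolute constants.

## 2. Basic polyhedral results

The Petersen graph has six perfect matchings $M_1,\dots,M_6$, and each edge lies in exactly two of them. This is the reason for its exceptional role in Lovász's matching lattice theorem [16]. The matching $M_1$ consists of the spokes. Each of the others contains two outer edges.

**Proposition 2.1.** *The minimum of $F$ is $d-5n$ over $R$ and $d-5n+1$ over $X$.*

*Proof.* On $R$,

$$F-(d-5n)=\big(2s+x(N_1)-d\big)+\big(5n-x(N)\big)\ge|x(N_1)-d|+\big(5n-x(N)\big),$$

and the last two terms are nonnegative. At an integer point with $x(N)=5n$, every copy carries a perfect matching, so $x(N_1)$ is even. As $d$ is odd, both lower bounds follow.

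The first bound is attained with $s=0$ and $x_i=1/3$ for all $i$, which is the average of the six matchings. The second is attained with $s=0$, with $M_2$ in $(d+1)/2$ copies and $M_1$ in the others. □

The next two results put Theorem 1.1 in context. They are not used later, and their proofs are given in the Appendix.

**Proposition 2.2.** *After $\lfloor n/12\rfloor$ rounds of the split closure, starting from $R$, the minimum of $F$ is still $d-5n$.*

**Proposition 2.3.** *Let $G$ be any conflict graph of treewidth $\tau$ with $|N|\ge2$, and let $N_1,c,d$ be arbitrary. Every rational inequality valid for $X$ is proved by a tree of size $(2^\tau|N|)^{O(\log|N|)}$.*

### 2.1. Models and embeddings

Let $\Sigma=\{1,\dots,6\}$ be a set of *letters*, added modulo 6. Let $e_1,\dots,e_6$ be the unit vectors of $\mathbb R^6$ and $\mathbf 1$ their sum. Define

$$h=\tfrac12(1,1,1,-1,-1,-1),\qquad \Lambda=\{p\in\mathbb Z^6\cup(\mathbb Z^6+\tfrac12\mathbf 1):\mathbf 1\cdot p=1\}.$$

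All points $p=(p_1,\dots,p_m)\in(\mathbb R^6)^m$ considered below satisfy $\mathbf 1\cdot p_i=1$ for every *position* $i$. A *word* $z\in\Sigma^m$ is identified with $(e_{z_1},\dots,e_{z_m})$. An affine function is *integral* if it takes integer values on $\Lambda^m$.

A *model* of order $m$ is a vector $k\in\mathbb Z_+^6$ with $\mathbf 1\cdot k=m$. It is *balanced* if $k_a\ge m/7$ for all $a$. It defines a polytope and a set of words,

$$Q(k)=\Big\{p\ge0:\sum_ip_i=k+h\Big\},\qquad Z(k)=\Big\{z\in\Sigma^m:\sum_ie_{z_i}=k\Big\}.$$

The words of $Z(k)$ lie near $Q(k)$ but not in it.

An *embedding* of a model $k'$ into a model $k$ is a map $\varphi$ with two properties. Each $\varphi(p)_i$ is either a fixed unit vector or a cyclic shift of one component $p_l$. Moreover,

$$\sum_i\varphi(p)_i-\sum_lp_l=k-k'\quad\text{for all }p.$$

An embedding maps $Q(k')$ into $Q(k)$, $Z(k')$ into $Z(k)$, and $\Lambda^{m'}$ into $\Lambda^m$. A composition of embeddings is an embedding.

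The initial model is $k^0=\frac n6\mathbf 1-h$. Define $\Psi(p)=(0,x)$, where $x$ equals $\sum_ap_{i,a}\chi^{M_a}$ on copy $i$. Every edge lies in two matchings, so $\Psi$ maps $\Lambda^n$ to integer points. Hence $\pi x$ is an integral function of $p$ for every split.

**Proposition 2.4.** *Consider a tree that proves $F>d-5n$. For $p\in Q(k^0)$, the nodes whose polyhedra contain $\Psi(p)$ form a path from the root to a non-leaf node, called the exit node of $p$. The split at that node satisfies $\pi_0<\pi x<\pi_0+1$.*

*Proof.* The point $\Psi(p)$ satisfies $x\in P_{VP}$, $x(N)=5n$ and $x(N_1)=d$. It therefore lies in $R$ and has $F=d-5n$, so it lies in no leaf. The children of a node are disjoint, and every point of that node outside the open strip of its split belongs to a child. □

## 3. Centred inequalities

Throughout Sections 3 and 4, $k$ is a balanced model of sufficiently large order $m$, and

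$$\log m\le\ell\le(\log m)^{3/2},\qquad M=\lceil m^{0.1}\rceil.$$

Inequalities are written as $f\le0$ or $f<0$, where $f(p)=\sum_if_i\cdot p_i$. Constants can be absorbed into the $f_i$. The *negation* of $f\le0$ is $-f<0$, and conversely.

Call $f$ *centred* if, for all letters $a,b$, the set

$$Y_{ab}(f)=\{i:f_i(a)\ge f_i(b)\}$$

has at least $m/7$ elements. If $f$ is centred, so is $-f$.

By the centrepoint theorem [19], there is $\xi\in\mathbb R^6$ such that every closed halfspace containing $\xi$ contains at least $m/7$ of the vectors $f_i$. The function

$$f(p)+\xi\cdot\Big(k+h-\sum_ip_i\Big) \tag{3}$$

is then centred. It equals $f$ on $Q(k)$ and $f+\xi\cdot h$ on $Z(k)$.

The *oscillation* of $f$ at position $i$ is $\max_af_i(a)-\min_af_i(a)$. Let $\mu(f)$ be the $\lceil m^{0.9}\rceil$-th largest oscillation. Positions whose oscillation exceeds $\mu(f)$ are *heavy* for $f$, and the others are *light*. There are fewer than $m^{0.9}$ heavy positions.

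A *system* $\mathcal C$ is a list of at most $e^\ell$ centred inequalities. Let $\mathcal C[t]$ be the set of words of $Z(k)$ that satisfy all of them after each $f$ is replaced by $f+t\mu(f)$. These sets decrease as the margin $t$ grows. Probabilities of subsets of $Z(k)$ refer to the uniform distribution.

The following theorem of Kane [15] is used. If $A\subseteq\{0,1\}^u$ is an intersection of $w\ge2$ halfspaces, then flipping a random coordinate of a random point changes membership in $A$ with probability at most $C\sqrt{(\log w)/u}$.

**Proposition 3.1.** *Let $A\subseteq\Sigma^m$ be defined by at most $e^\ell$ linear inequalities. Let $z$ be a uniform word with prescribed letter counts, and obtain $z'$ by exchanging the letters at two random positions. Then $\Pr[z\in A,\ z'\notin A]\le C\sqrt{\ell/m}$.*

*Proof.* Choose $\lfloor m/2\rfloor$ disjoint pairs of positions at random. The words obtained from a given word by exchanging letters within some of these pairs are parametrized by a cube. Each inequality defines a halfspace of that cube. Apply Kane's theorem and average over the word and the pairs. □

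For each $f$, fix a set $Y_*(f)$ of at least $m^{0.9}/36$ positions of oscillation at least $\mu(f)$ that share a minimizing letter and a maximizing letter. Call a word *regular* for $\mathcal C$ if every letter occupies at least a tenth of each of the sets $Y_*(f)$ and $Y_{ab}(f)$, $f\in\mathcal C$. By Hoeffding's inequality for sampling without replacement, a uniform word with prescribed letter counts, all at least $m/8$, is regular except with probability $e^{-\sqrt m}$.

**Proposition 3.2.** *Every system satisfies $\Pr\big[\mathcal C[-M]\setminus\mathcal C[M]\big]\le m^{-1/5}$.*

*Proof.* Let $z\in\mathcal C[t]\setminus\mathcal C[t+1]$ be regular, and let $f$ fail at margin $t+1$. Then $\mu(f)>0$. Let $a$ and $b$ be the minimizing and maximizing letters of $Y_*(f)$.

Exchange a letter $a$ in $Y_*(f)$ with a letter $b$ in $Y_{ab}(f)$. This increases $f$ by at least $\mu(f)$, so the new word is outside $\mathcal C[t]$. Such exchanges form a fraction $\Omega(m^{-0.1})$ of all exchanges. Proposition 3.1 gives

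$$\Pr\big[\mathcal C[t]\setminus\mathcal C[t+1]\big]\le Cm^{-0.4}\sqrt\ell.$$

Sum over $t=-M,\dots,M-1$. □

The next result says that a system satisfied by many words cannot be removed by one split.

**Proposition 3.3.** *Suppose $\Pr[\mathcal C[0]]\ge1/2$. For every integral function $\lambda$, some $p\in Q(k)$ satisfies $\mathcal C$ and $\lambda(p)\in\mathbb Z$.*

*Proof.* Let $A$ be the set of all words that satisfy $\mathcal C$. Take a uniform word with prescribed letter counts, all at least $m/8$, and change a random occurrence of $a$ into $b\ne a$. The probability that the word starts in $A$ and leaves it is $o(1)$.

To see this, suppose the word is regular and the change violates $f$. The violation persists if, in addition, one of the at least $m/70$ original letters $b$ in $Y_{ab}(f)$ is changed into $a$. The two changes together form an exchange, so Proposition 3.1 applies.

Now take a uniform $z\in Z(k)$ and three random positions carrying the letters 4, 5 and 6. Change these positions, one at a time, into prescribed letters. By symmetry, each step has the distribution just considered. Hence, with probability at least $1/2-o(1)$, all $6^3$ words that agree with $z$ outside the three positions lie in $A$. Fix such a choice.

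Put $w_1=\frac12(e_1+e_4)$, $w_2=\frac12(e_2+e_5)$ and $w_3=\frac12(e_3+e_6)$. Obtain $p^1,p^2,p^3$ from $z$ by placing the three cyclic rotations of $(w_1,w_2,w_3)$ at the chosen positions. These points lie in $Q(k)$, because $w_1+w_2+w_3=e_4+e_5+e_6+h$. Each is a midpoint of two words of $A$. So each satisfies $\mathcal C$ and has a $\lambda$-value in $\frac12\mathbb Z$.

Finally, $p^1+p^2-p^3\in\Lambda^m$, so $\lambda(p^1)+\lambda(p^2)-\lambda(p^3)$ is an integer. The three values therefore cannot all lie in $\mathbb Z+\frac12$. □

## 4. Restriction to a smaller model

The aim of this section is to turn a system satisfied by few words into one satisfied by half of the words of a slightly smaller model.

### 4.1. Resampling a block

Let $\nu=\nu_1\times\dots\times\nu_B$ be a distribution on a finite product $\Omega_1\times\dots\times\Omega_B$, whose factors are called *blocks*. Let $\mathcal Q$ be a list of at most $e^\ell$ inequalities, each of the form $\sum_gf^g(z_g)\le0$ or $\sum_gf^g(z_g)<0$.

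For each block $g$, a function $\sigma_{0,g}$ on $\Omega_g$ is given. For each $f\in\mathcal Q$, a function $\sigma_{f,g}$ on $\Omega_g$ that determines $f^g$ is also given. For $U\subseteq\mathcal Q$, the *$U$-cells* of $\Omega_g$ are the joint level sets of $\sigma_{0,g}$ and the $\sigma_{f,g}$, $f\in U$.

**Proposition 4.1.** *There are integers $B,r\le\exp(C\sqrt\ell)$, depending only on $\ell$, with the following property. Let $\rho\le e^{10\ell}\nu$ be a distribution supported on the solutions of $\mathcal Q$. Then $z\sim\rho$ can be coupled with a set $U\subseteq\mathcal Q$, $|U|\le r$, so that the following experiment produces a solution of $\mathcal Q$ with probability at least $3/4$. Choose a uniform block $g$, independently of $(z,U)$. Draw $y$ from $\nu_g$ conditioned on the $U$-cell of $z_g$. Replace $z_g$ by $y$.*

*Proof.* Write $D(\cdot\|\cdot)$ for relative entropy. The chain rule, Pinsker's inequality and the standard bound

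$$\rho'(A)\le\frac{D(\rho'\|\nu')+1}{\log(1/\nu'(A))} \tag{4}$$

are used. Set

$$L=\lceil\sqrt\ell\rceil,\quad \varepsilon=e^{-520L},\quad u=\lceil11\ell/\varepsilon\rceil,\quad J=\lceil1600\cdot4^L\ell\rceil,$$

$$r=Ju,\quad K=10\ell+2\ell r,\quad T=\lceil1000K\rceil,\quad B=2^{L+1}T.$$

*Construction of $U$.* Given an order of the blocks, examine $z$ by the following procedure. Its *state* $\Pi$ is the set of points consistent with everything revealed so far, and is always a product set. First reveal $\sigma_{0,g}(z_g)$ for all $g$. Then repeat two steps.

1. While some inequality is violated with probability at least $\varepsilon$ under $\nu(\cdot\mid\Pi)$, and fewer than $u$ inequalities have been selected, select the first such $f$ and reveal $\sigma_{f,g}(z_g)$ for all $g$.
2. Read the next block completely.

Selecting an inequality reveals whether it holds, and it holds with conditional $\nu$-probability at most $1-\varepsilon$. So the solutions of $\mathcal Q$ on which $u$ selections are made have $\nu$-measure at most $(1-\varepsilon)^u$. Their $\rho$-measure is at most $e^{-\ell}$.

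Run the procedure for $J$ independent uniform orders $o_1,\dots,o_J$, and let $U$ be the set of all selected inequalities. After the replacement, let $H$ be the first violated inequality, with $H=0$ if there is none. It must be shown that $\Pr[H\ne0]\le1/4$.

For an order $o$, let $\Pi$ be the state just before $g$ is read, and let $A$ be the set of blocks after $g$. Write $H(z_A)$ for the contribution of these blocks to the inequality $H$. Call $o$ *extreme* if $H\ne0$ and

$$\nu\big(\{w:H(w_A)\ge H(z_A)\}\mid\Pi\big)<\varepsilon.$$

Call $o$ *moderate* if $H\ne0$ and $o$ is not extreme. Both properties depend only on $(z,g,H,o)$.

For a uniform order, $|A|$ is uniform on $\{0,\dots,B-1\}$. Let $\Pr^*$ denote probability conditioned on $|A|$, for the order in question, being one of the $LT$ distinct numbers

$$t=2^it_0,\qquad 1\le i\le L,\quad T\le t_0<2T.$$

This condition has probability at least $2^{-L-1}$. If $o'$ is a fresh uniform order, then

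$$\Pr[H\ne0]={\Pr}^*[o'\text{ extreme}]+{\Pr}^*[o'\text{ moderate}]. \tag{5}$$

*Step 1: a fresh order is rarely extreme.* Condition on $g$, on $H$, and on the relative order in $o'$ of the blocks other than $g$. Let $\rho'$ be the resulting law of $z$. Since $H$ takes at most $e^\ell+1$ values, $\mathbb E\,D(\rho'\|\nu)\le12\ell$.

Run the procedure with $g$ placed last. Let $\Pi_t$ be the state, after the selection step, when $t$ blocks other than $g$ remain unread. This is also the state just before $g$ is read if $g$ is inserted ahead of those $t$ blocks.

For even $t$, let $A_1$ and $A_2$ be the first and second halves of these $t$ blocks. For $\iota=1,2$, let $\delta_{t,\iota}$ be the expected relative entropy of the marginal of $\rho'(\cdot\mid\Pi_t)$ on $A_\iota$ with respect to the same marginal of $\nu(\cdot\mid\Pi_t)$.

All of $A_1$ is read between $\Pi_t$ and $\Pi_{t/2}$. The chain rule therefore gives

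$$\sum_{i=1}^L\delta_{2^it_0,1}\le12\ell\qquad\text{for each }t_0.$$

Exchanging the two halves changes neither $\Pi_t$ nor the distribution of the order, which is independent of $(z,g,H)$. Hence $\delta_{t,2}=\delta_{t,1}$.

The two halves are independent under $\nu(\cdot\mid\Pi_t)$. So if $o'$ is extreme, then for some $\iota$,

$$\nu\big(\{w:H(w_{A_\iota})\ge H(z_{A_\iota})\}\mid\Pi_t\big)<\sqrt\varepsilon.$$

The set of $z_{A_\iota}$ with this property has measure at most $\sqrt\varepsilon$ under $\nu(\cdot\mid\Pi_t)$. By (4),

$${\Pr}^*[o'\text{ extreme}]\le\frac{2(12\ell/L+1)}{260L}\le0.1. \tag{6}$$

*Step 2: the fresh order can be replaced by $o_1$.* Given $(z,g)$, the orders $o_1,\dots,o_J$ are independent and play symmetric roles. The mutual information of $H$ and $o_1$ given $(z,g)$ is thus at most $2\ell/J$. By Pinsker's inequality, the laws of $(z,g,H,o_1)$ and $(z,g,H,o')$ are within total variation distance $\sqrt{\ell/J}$. Since $2^{L+1}\sqrt{\ell/J}\le0.05$,

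$${\Pr}^*[o'\text{ moderate}]\le{\Pr}^*[o_1\text{ moderate}]+0.05. \tag{7}$$

*Step 3: the order $o_1$ is rarely moderate.* Fix $o_1,\dots,o_J$. Under $\Pr^*$, the block $g$ is uniform among $LT$ fixed blocks and is independent of $z$. Let $\Pi$ be the state for $o_1$ just before $g$ is read.

Call a value of block $g$ *dangerous* if, when block $g$ is fixed to it, some inequality is violated with probability at least $\varepsilon$ under $\nu(\cdot\mid\Pi)$. If $o_1$ is moderate, then $y$ is dangerous, as $H$ shows.

If the true value $z_g$ is dangerous, then either a selection immediately follows the reading of $g$, or $u$ selections have already been made. This has probability at most $u/T+e^{-\ell}$.

It remains to compare $y$ with $z_g$. Let $\mathcal V$ consist of $U$ and the $U$-cells of all blocks of $z$, and let $\Gamma$ be the product of these cells. There are at most $e^{2\ell r}$ possible sets $U$. By Jensen's inequality,

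$$\mathbb E\,D\big(\rho(\cdot\mid\mathcal V)\,\|\,\nu(\cdot\mid\Gamma)\big)=D(\rho\|\nu)+\mathbb E\log\frac{\nu(\Gamma)}{\rho(\mathcal V)}\le10\ell+\log\sum_{\mathcal V}\nu(\Gamma)\le K.$$

Apply the chain rule along $o_1$. Given $\mathcal V$ and the blocks before $g$, the expected relative entropy of the law of $z_g$ with respect to the law of $y$ is at most $K/T$. These data determine $\Pi$. Pinsker's inequality now gives

$${\Pr}^*[o_1\text{ moderate}]\le u/T+e^{-\ell}+\sqrt{K/(2T)}\le0.05. \tag{8}$$

By (5)–(8), $\Pr[H\ne0]\le0.2$. □

### 4.2. Embeddings that preserve given sums

The next proof uses the core argument for spread families [2] and a planting argument of the kind in [17].

**Proposition 4.2.** *Let $q$ be a distribution on $\Sigma$ with all $q_a\ge1/7$. Let $V$ be a set of positions with $m^{0.99}\le|V|\le m$, and let $1\le r\le m^{0.01}$. For $i\in V$, let $v_i:\Sigma\to\{0,\dots,m\}^r$. Put $j=\lceil18r\log_2m\rceil$. There is a random map $\varphi:\Sigma^{m'}\to\Sigma^V$, with $m'$ random, such that:*

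*(i) each position receives a fixed letter or a cyclic shift of one argument, and each argument is used at between 1 and $6j$ positions;*

*(ii) if $z'\sim q^{m'}$, then $\varphi(z')\sim q^V$;*

*(iii) the letter counts of $\varphi(z')$ and $z'$ differ by a vector that depends only on $\varphi$, and $\sum_iv_i(\varphi(z')_i)$ depends only on $\varphi$ and the letter counts of $z'$;*

*(iv) $m'\ge|V|/(10^7j^3)$, except with probability $\exp(-m^{0.9})$.*

*Proof.* Call a random set $I$ *$\theta$-spread* if $\Pr[Y\subseteq I]\le\theta^{|Y|}$ for all $Y$.

Classify the $j$-subsets $I$ of $V$ by the function $\sum_{i\in I}v_i$. There are at most $(m^2+1)^{6r}\le2^j$ classes, so some class has at least $(|V|/2j)^j$ members. Put $\theta_0=4j/|V|$. Choose $Y_0$ to maximize $\theta_0^{-|Y_0|}$ times the number of members containing $Y_0$. Comparison with the empty set shows that $|Y_0|<j$.

Let $\mathcal D_1$ be the law of $I\setminus Y_0$, where $I$ is a uniform member containing $Y_0$. By maximality, $\mathcal D_1$ is $\theta_0$-spread. Some position $i_0$ belongs to a sample of $\mathcal D_1$ with probability at least $1/|V|$. Condition on this event and delete $i_0$, which gives a law $\mathcal D_0$. Under $\mathcal D_0$, a nonempty set $Y$ is contained in the sample with probability at most $|V|\theta_0^{|Y|+1}$. So both laws are $\theta$-spread for $\theta=16j^2/|V|$.

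A *pattern* is a tuple $(I_0,\dots,I_5)$, with $I_0\sim\mathcal D_1$ and $I_1,\dots,I_5\sim\mathcal D_0$ drawn independently and conditioned on being disjoint. The condition has probability at least $1-15j\theta\ge1/2$. Hence the support $I=I_0\cup\dots\cup I_5$ satisfies

$$\Pr[Y\subseteq I]\le2(6\theta)^{|Y|}. \tag{9}$$

A pattern *encodes* a letter $a$ by writing $a+t$ on all of $I_t$, for $t=0,\dots,5$. All samples of $\mathcal D_0$ have the same size $j_0$ and the same sum $\bar v$. The encoding of $a$ therefore has letter counts $e_a+j_0\mathbf 1$, and its $v$-sum is

$$v_{i_0}(a)+\sum_{b\in\Sigma}\bar v(b). \tag{10}$$

The next task is to express part of the product distribution through such encodings. Put $\beta=\lfloor|V|/(4032j^3)\rfloor$, and assign each position of $V$ independently and uniformly to one of $\beta$ groups. In a group $V_0$, a *copy* consists of a pattern with support $I\subseteq V_0$ and a word on $V_0\setminus I$. A copy has six words on $V_0$, one for each encoded letter. Give it the weight

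$$\Pr[\text{pattern}]\cdot\beta^{|I|}\cdot q^{V_0\setminus I}(\text{word}).$$

The expected total weight in a group is 1.

Distribute the weight of each copy among its six words in the proportions $q_a$. Let $\zeta$ be the density of the resulting measure with respect to $q^{V_0}$. For the supports $I,I'$ of two independent patterns, expanding the square and using (9) gives

$$\mathbb E\sum_wq^{V_0}(w)\zeta(w)^2\le\mathbb E\,(7\beta)^{|I\cap I'|}\le2(1+42\beta\theta)^{6j}\le2e<6.$$

The sum on the left equals the sum, over all copies, of the weight times the $q$-average of $\zeta$ on the six words.

Discard every copy that has a word with $\zeta>84$. For such a copy the average exceeds 12, so the expected discarded weight is at most $1/2$. Divide the remaining weights by 84. They now induce a measure that is at most $q^{V_0}$ and has expected mass at least $1/168$. Fix a partition for which these masses sum to at least $\beta/168$.

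Construct $\varphi$ independently in each group. Choose each copy with probability equal to its new weight, and use it to encode a new argument. With the remaining probability, choose a fixed word from the unused part of $q^{V_0}$. Properties (i) and (ii) hold by construction. Property (iii) follows from (10) and the letter counts of an encoding. Property (iv) follows from Chernoff's bound, since $\beta\ge m^{0.95}$. □

### 4.3. The restriction step

**Proposition 4.3.** *Suppose $\Pr[\mathcal C[M]]\ge e^{-3\ell}$. There are a model $k'$ of order $m'$ and an embedding $\varphi$ of $k'$ into $k$ such that*

$$m e^{-C\sqrt\ell}\le m'\le m,\qquad\|k'/m'-k/m\|_\infty\le m^{-0.1}.$$

*Moreover, the system $\mathcal C'$ obtained by composing $\mathcal C$ with $\varphi$ and centring as in (3) satisfies $\Pr[\mathcal C'[0]]\ge1/2$ on $Z(k')$.*

*Proof.* For each $f\in\mathcal C$ and each light position $i$, round $f_i(a)-\min_bf_i(b)$ down to the form $v_{f,i}(a)\mu(f)/m$, with $v_{f,i}(a)\in\{0,\dots,m\}$. If $\mu(f)=0$, take $v_{f,i}=0$. The rounded function $\tilde f$ satisfies $\tilde f\le f\le\tilde f+\mu(f)$ on words.

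Let $\mathcal Q$ consist of the inequalities with left-hand sides $\tilde f+M\mu(f)$. Every word of $\mathcal C[M]$ satisfies $\mathcal Q$. Every word of $Z(k)$ that satisfies $\mathcal Q$ lies in $\mathcal C[M-1]$.

Let $q=k/m$ and $\nu=q^m$, and let $\rho$ be uniform on $\mathcal C[M]$. The measure $\nu$ is constant on $Z(k)$, and $\nu(Z(k))\ge(m+1)^{-6}$ because $k$ is a most likely vector of letter counts. Hence $\rho\le e^{10\ell}\nu$.

Take $B$ and $r$ from Proposition 4.1. Both are $m^{o(1)}$. Divide the positions into $B$ blocks of nearly equal size. Let $\sigma_{0,g}$ record the letter counts of block $g$. Let $\sigma_{f,g}$ record the letters at the heavy positions of $f$ in the block, and the sum of the $v_{f,i}$ over its light positions.

Perform the experiment of Proposition 4.1. Given $(U,g)$, let $V$ be the set of positions of block $g$ that are light for all $f\in U$. Then $|V|\ge m/(2B)$. Apply Proposition 4.2 to the vectors $v_i=(v_{f,i})_{f\in U}$, padded to length $r$. Give the other positions of the block fixed letters drawn from $q$.

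This represents $\nu_g$ as the law of $\varphi(z')$. Given $\varphi$ and the letter counts $k'$ of $z'$, the word $z'$ is uniform on $Z(k')$. By (iii), all of $\varphi(Z(k'))$ lies in one $U$-cell. The value $y$ can therefore be generated in two stages. First draw $(\varphi,k')$ conditioned on the required cell, and then set $y=\varphi(z')$ for a uniform $z'\in Z(k')$.

Call $(\varphi,k')$ *bad* if $m'<|V|/(10^7j^3)$ or $\|k'/m'-q\|_\infty>m^{-0.1}$. Before conditioning on a cell, this has probability at most $e^{-\sqrt m}$, by (iv) and Hoeffding's inequality. For fixed $g$, a given set $U$ and a given cell occur in the experiment with probability at most $e^{10\ell}$ times the $\nu_g$-measure of the cell. So a bad pair occurs with probability at most $e^{10\ell+2\ell r-\sqrt m}=o(1)$.

By Markov's inequality, with probability at least $1/2$, half or more of the words $z'\in Z(k')$ give solutions of $\mathcal Q$. Fix such an outcome that is not bad. Extend $\varphi$ by the fixed letters of $z$ outside block $g$, and then extend it affinely. Letter counts are preserved within a cell, so $\varphi$ is an embedding of $k'$ into $k$. It sends at least half of $Z(k')$ into $\mathcal C[M-1]$, and $m'\ge me^{-C\sqrt\ell}$.

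It remains to bound the effect of centring. Fix $f\in\mathcal C$, and let $f'_l$ be the coefficient vectors of $f\circ\varphi$. Fewer than $m^{0.9}<m'/7$ arguments are used at a heavy position of $f$. For every other argument $l$, the oscillation of $f'_l$ is at most $6j\mu(f)$, and so $f'_l\cdot h\le9j\mu(f)$.

Let $\xi$ be a centrepoint of the $f'_l$. The halfspace $\{w:w\cdot h\ge\xi\cdot h\}$ contains one of these other vectors. Thus

$$\xi\cdot h\le9j\mu(f)\le(M-1)\mu(f).$$

Centring increases $f\circ\varphi$ on $Z(k')$ by $\xi\cdot h$, which the margin absorbs. □

## 5. Size of branch-and-cut trees

A standard way of dividing a tree is needed first.

**Proposition 5.1.** *Let $\mathcal T$ be a rooted tree in which each node has at most two children, and let $W\ge1$ be an integer. Then $\mathcal T$ can be partitioned into at most $W^2$ connected parts, each with at most two child parts and at most $\max\{1,4|\mathcal T|/W\}$ nodes.*

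*Proof.* If $|\mathcal T|\le W$, use singletons. Otherwise, give a node whose subtree has $t$ nodes the level $\lfloor Wt/|\mathcal T|\rfloor$.

A node with two children of positive level has a larger level than both. So the connected sets of equal positive level are paths, and only the last node of such a path can have a child of a different positive level. Add to each path the subtrees of level zero that hang from it. Each resulting part has at most two child parts and fewer than $1+3|\mathcal T|/W$ nodes.

The nodes of positive level form a tree with at most $W$ leaves, and each path from the root meets at most $W$ positive levels. Hence there are at most $W^2$ parts. □

*Proof of Theorem 1.1.* Put $\ell=2\gamma(\log n)^{4/3}$ and $W=\lfloor n^{0.02}\rfloor$. Suppose that a tree of size $S\le e^{\ell/2}$ proves $F>d-5n$.

Four objects are maintained: a balanced model $k$ of order $m\ge\sqrt n$, an embedding $\Phi$ of $k$ into $k^0$, a system $\mathcal C$, and a connected set $\mathcal T$ of non-leaf nodes. They satisfy two conditions.

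(a) $\Pr[\mathcal C[0]]\ge1/2$.

(b) If $p\in Q(k)$ satisfies $\mathcal C$, then the exit node of $\Phi(p)$ lies in $\mathcal T$.

Initially $k=k^0$, $\Phi$ is the identity, $\mathcal C$ is empty, and $\mathcal T$ contains all non-leaf nodes. While $|\mathcal T|>1$, the following round is performed.

Partition $\mathcal T$ by Proposition 5.1. For the top node $v$ of each part, let $\mathcal P_v$ consist of the inequalities added on the path from the root of the whole tree to $v$, composed with $\Psi\circ\Phi$ and centred. A point $p\in Q(k)$ satisfies $\mathcal P_v$ exactly when $\Psi(\Phi(p))\in R_v$.

Apply Proposition 3.2 to $\mathcal C$ and to all the $\mathcal P_v$. The exceptional words have total probability at most $(W^2+1)m^{-1/5}=o(1)$. So at least a third of the words $z\in Z(k)$ lie in $\mathcal C[M]$ and, for every top node $v$, lie either in $\mathcal P_v[M]$ or outside $\mathcal P_v[-M]$.

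For such a word, start at the top part of $\mathcal T$. Move to a child part with top node $v$ whenever $z\in\mathcal P_v[M]$, and stop when no such move is possible. For each child part of the final part, with top node $v'$, the word lies outside $\mathcal P_{v'}[-M]$. It therefore satisfies, with margin $M$, the negation of some inequality of $\mathcal P_{v'}$.

Let $\mathcal C^+$ consist of $\mathcal C$, these at most two negations and, if a move was made, the system $\mathcal P_v$ of the final part. Then $z\in\mathcal C^+[M]$. Condition (b) holds for $\mathcal C^+$, with the final part in place of $\mathcal T$.

There are at most $W^2S^2$ choices for the final part and the negations. For one of them,

$$\Pr\big[\mathcal C^+[M]\big]\ge\frac1{3W^2S^2}\ge e^{-3\ell}.$$

Apply Proposition 4.3 to this system. Replace $k$, $\Phi$ and $\mathcal C$ by $k'$, $\Phi\circ\varphi$ and the new system, and replace $\mathcal T$ by the chosen part. This restores (a). Condition (b) is preserved, since centring does not change an inequality on $Q(k')$.

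By Proposition 5.1, $\mathcal T$ is a single node after at most

$$1+\frac{\log S}{\log(W/4)}\le\frac{100\ell}{\log n}$$

rounds. The standing assumptions hold throughout these rounds for large $n$:

- The order decreases in total by a factor of at most $\exp(100C\ell^{3/2}/\log n)$. This is at most $\sqrt n$ if $\gamma$ is small enough. Consequently $\log m\le\ell\le(\log m)^{3/2}$.
- The letter frequencies start at $1/6+o(1)$ and change by at most $n^{-0.05}$ per round. All models are therefore balanced.
- Each round adds at most $S+2$ inequalities, so every system has at most $e^\ell$ of them.

At the end, all points of $Q(k)$ that satisfy $\mathcal C$ have the same exit node. Its split gives an integral function $\lambda$ with $\pi_0<\lambda(p)<\pi_0+1$ at all these points, by Proposition 2.4. Together with (a), this contradicts Proposition 3.3. □

**Remark 5.1.** Only points of $\Psi(Q(k^0))$ are used. The theorem therefore remains true if any inequalities valid for that set are added to $R$, such as $s\le0$ and the objective cutoff $F\le d-5n$. In particular, the continuous variable is not the source of the difficulty.

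## 6. Conclusion

Complete descriptions of $P_{SMI}$ and $P_{VP}$, followed by polynomially many split cuts and general branchings, do not suffice to optimize over their integer intersection. This holds for conflict graphs with components of 15 nodes, where dynamic programming is efficient. Some valid inequalities of the joint set, of the kind sought in [1], thus have no short derivation by these general purpose operations.

Three questions remain. The logarithm of the minimum tree size lies between $\Omega((\log n)^{4/3})$ and $O((\log n)^2)$, and its exact order is not determined here. The construction uses a lattice property of the Petersen graph, so it does not settle the case of perfect conflict graphs of bounded treewidth. Finally, Proposition 4.1 holds for arbitrary product spaces, and it may be useful for Tseitin formulas, whose known upper bounds are also quasi-polynomial [3, 6].

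## Appendix

*Proof of Proposition 2.2.* The argument protects a family of points, in the manner of [4]. Call $p$ *symmetric* if some *free* positions carry $\frac16\mathbf 1$ and the others carry unit vectors, with each letter used equally often. Such a point lies in $Q(k^0)$, and its number of free positions is $3$ modulo 6.

It is shown by induction on $t$ that $\Psi(p)$ survives $t$ rounds if $p$ is symmetric with at least $12t$ free positions. The case $t=0$ is clear.

Let $t\ge1$, and let $Y$ be a set of 12 free positions. The points of $Q(k^0)$ that agree with $p$ outside $Y$ form a transportation polytope $Q_Y$. Its vertices are symmetric, so all of $\Psi(Q_Y)$ survives $t-1$ rounds.

Consider a split, and write $\lambda(p)=\sum_i\lambda_i\cdot p_i$ for its integral function, with $\lambda_i\in\mathbb Z^6$. It may be assumed that $\pi_0<\lambda(p)<\pi_0+1$. Call two positions $i,i'$ *alike* if $\lambda_i-\lambda_{i'}$ is a multiple of $\mathbf 1$. Take a maximal family of disjoint pairs of free positions that are not alike.

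Suppose the family has at least six pairs, and let $Y$ be the union of six of them. For each pair $\{i,i'\}$, choose letters with $(\lambda_i-\lambda_{i'})\cdot(e_a-e_b)\ge1$. Let $w$ equal $\frac16(e_a-e_b)$ at $i$ and its negative at $i'$, and let $w$ vanish outside $Y$. Then $p\pm w\in Q_Y$ and $\lambda(w)\ge1$. Thus $p$ is the midpoint of two points of $Q_Y$ on opposite sides of the split.

Otherwise, choose $Y$ to contain all the pairs. The free positions outside $Y$ are alike, so $\lambda$ depends on them only through the sum of their components. This sum has the form $(u+\frac12)\mathbf 1$ with $u$ an integer. It is also a sum of $6u+3$ elements of $\Lambda$: take $u$ copies of each unit vector, together with $e_4$, $e_5$ and $\frac12\mathbf 1-e_4-e_5$. Hence $\lambda$ is an integer at every vertex of $Q_Y$.

In both cases, no cut from the split removes $\Psi(p)$. Taking all positions free proves the result. □

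*Proof of Proposition 2.3.* The recursion is similar to the one for Tseitin formulas in [3]. Scale the inequality to $\alpha s+wx\ge w_0$ with $w$ integral. Validity implies $\alpha\ge0$.

Suppose that no stable set $I\subseteq Y$ has $|I\cap N_1|=t$ and $w(I)\le u$, where $t$ and $u$ are integers. A tree with empty leaves is constructed for any node that implies

$$x(Y\cap N_1)=t,\qquad\sum_{i\in Y}w_ix_i\le u.$$

If $Y$ is empty, the node is already empty. Otherwise, the treewidth bound gives a partition of $Y$ into $Y_0,Y_1,Y_2$ with $|Y_0|\le\tau+1$, with $|Y_1|,|Y_2|\le2|Y|/3$, and with no edge between $Y_1$ and $Y_2$.

Branch on all variables of $Y_0$. Nodes whose assignment is not stable are empty. In the others, remove from $Y_1$ and $Y_2$ the neighbors of the chosen nodes, since their variables are forced to zero. Then enumerate the value of $x(Y_1\cap N_1)$ by branching.

If no stable subset of $Y_1$ has that count, apply the construction to $Y_1$ with a trivially valid weight bound. Otherwise, let $u_1$ be the minimum weight of such a subset, and branch on whether $\sum_{i\in Y_1}w_ix_i$ is at most $u_1-1$ or at least $u_1$. The construction applies to $Y_1$ in the first branch and to $Y_2$ in the second.

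The recursion has depth $O(\log|N|)$, and each level multiplies the size by $O(2^\tau|N|)$.

To prove the given inequality, first enumerate $t=x(N_1)$. Values attained by no stable set are eliminated by the construction. For any other value, let $u_t$ be the minimum of $wx$ over stable sets with that count, and branch on $wx$. The branch $wx\le u_t-1$ is eliminated by the construction. In the branch $wx\ge u_t$, constraint (1) gives

$$\alpha s+wx\ge\alpha\max\{0,d-ct\}+u_t\ge w_0.\qquad\square$$
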